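# Identifiability of Diffusion Networks from Information Cascades with a Latent Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a diffusion network with exponential transmission times from infection timestamps, when an unobserved source also infects nodes directly. The source is a bounded random process with an unknown law that gives every node a chance to be infected first. It may be correlated across nodes, and it may react to the cascade provided that it does not react instantaneously. We determine exactly which strongly connected networks on at least five nodes are identifiable under every such source. The exceptions are the rank-one influence-receptivity networks, with one row left free above an explicit lower bound, and we list all the networks that they can be confused with. The criterion fails on four nodes. For large strongly connected networks on $p$ nodes, $O(\log p)$ cascades suffice when degrees are bounded, the source and the nonzero rates are bounded above and below, and the source has a fixed modulus of continuity in conditional mean. Finally, generic influence and receptivity matrices with $K\ge2$ topics and $p\ge15K^2$ nodes remain identifiable when the topic weights are also latent, provided that these weights are nondegenerate and the topics co-occur.

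## 1. Introduction

Two websites report the same story within minutes, two friends buy the same product, or two neighbors fall ill on the same day. One may have infected the other. Both may also have been reached by a press release, an advertisement or a contaminated well that does not appear in the data. A cascade records when each node was infected and is silent about the cause.

Most guarantees for learning a network from cascades exclude the second explanation. They assume that one seed starts the cascade and that every later infection travels along an arc. Yu, Gupta and Kolar (2020) introduce a model in which the rate from $j$ to $i$ on a topic is the influence of $j$ times the receptivity of $i$. They close by pointing out that the source may be latent and infect many nodes directly. They also leave open cascade-specific propagation rates and the theory for unobserved topics. Each of these adds a hidden common cause, and it is then unclear whether the timestamps determine the network at all.

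In this paper we answer this question for strongly connected networks on $p\ge5$ nodes with exponential transmission. We give the source no parametric form. We require that it is bounded, that it can start a cascade at any node, and that it does not respond to an infection instantaneously. Our main result is that a network $A=(\alpha_{ji})$ is identifiable under every such source, unless there are a node $o$ and positive numbers $a_j,b_i$ with

$$
\alpha_{ji}=a_jb_i\quad(j\ne o,\ i\ne j),\qquad\qquad \alpha_{oi}\ge a_ib_i\quad(i\ne o).\tag{1}
$$

Conversely, every network of this form is confounded by some such source. We call these networks *exceptional*.

The influence-receptivity structure therefore arises without being assumed. Every single-topic network with positive influence and receptivity is exceptional, with $o$ its most influential node. Exceptional networks contain all possible arcs, so one missing arc already makes a strongly connected network on five or more nodes identifiable. The result needs no genericity, covariates, stationarity or smoothness exponent.

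The proof uses only the frequencies of short bursts of at most five infections. It leads to an estimator that needs $O(\log p)$ cascades for large strongly connected networks of bounded degree, under uniform bounds on the rates and the source. Bursts of three infections also identify generic influence and receptivity matrices when the source, the topic weights and the cascade speeds are all latent and dependent. That result needs $K\ge2$ co-occurring topics with nondegenerate weights and $p\ge15K^2$.

### 1.1 Related Work

The continuous-time cascade model is due to Gomez-Rodriguez et al. (2011). Without confounding, logarithmic sample complexity for bounded-degree networks is established under various conditions by Netrapalli and Sanghavi (2012), Abrahao et al. (2013) and Daneshmand et al. (2014). Myers et al. (2012) fit a diffusion model with external exposures. Yu et al. (2019) treat unknown topics when noisy diffusion matrices are observed directly.

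The difficulty of separating contagion from common causes is classical. Feller (1943) notes that Pólya's contagion law also arises from heterogeneity, and case (ii) of Theorem 1 is a network form of this coincidence. Shalizi and Thomas (2011) show that contagion and latent homophily are generically confounded in discrete-time observational studies. Abbring and van den Berg (2003) use the timing of events to identify the effect of one duration on another under mixed proportional hazards. Feng and Chen (2021) study independent cascades on a known acyclic graph with specified patterns of hidden variables. Latent causes in Hawkes processes are considered by Jin and Huang (2025) and Jung and Lee (2026).

The closest work is Mossel and Sridhar (2026). They recover the undirected graph of a sparse, possibly partially observed Hawkes process with smooth deterministic baselines. They compare the counts of rapid sequences $ij$ and $ji$, and resolve cancellations with the sequences $iij$, $iji$ and $jii$. The use of order asymmetry in short sequences is already present there, as is a version of our Lemma 1 for lengths two and three. In a cascade each node is infected once, so their triples never occur. We use sequences of distinct nodes, recover the directed rates, allow random sources that react to the cascade, and characterize the networks for which every method fails.

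Our proofs also use a rational-function identity of Greene (1992), a change of variables modeled on Mayer's virial expansion, and the intertwining idea of Rogers and Pitman (1981). We prove the forms that we need.

### 1.2 Organization of the Paper

Section 2 reviews the existing models and Section 3 adds the latent source. Section 4 describes the estimator. Section 5 states the main results. Section 6 treats hidden nodes and topics, and Section 7 concludes. All proofs are in the Appendix.

### 1.3 Notation

There are $p$ nodes, $n$ cascades and $K$ topics. A network is a nonnegative matrix $A=(\alpha_{ji})$ whose diagonal is ignored. If $\alpha_{ji}>0$, there is an arc $j\to i$ and $j$ is a parent of $i$. The principal submatrix on a set $S$ is $A_S$. A *word* $w=w_1\cdots w_r$ is a sequence of distinct nodes, and $|w|=r$. For a vector $z$ and a set $R$ we write $z^R=\prod_{i\in R}z_i$.

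## 2. Background

### 2.1 Basic Cascade Model

*Generating process.* A seed is infected at time zero. An infected node $j$ reaches $i$ after an independent exponential delay of rate $\alpha_{ji}$, and $i$ is infected when it is first reached. An uninfected node $i$ thus has hazard $\sum_{j:t_j<t}\alpha_{ji}$ at time $t$, where $t_j$ is the infection time of $j$.

*Data.* We observe $n$ independent, identically distributed cascades on a window $[0,T]$. Each reveals the infection times that fall in the window.

### 2.2 Influence-Receptivity Model

In the model of Yu et al. (2020), a cascade with topic weights $m\in[0,\infty)^K$ spreads on the network

$$
A(m)=B_1\operatorname{diag}(m)B_2^\top.\tag{2}
$$

The nonnegative $p\times K$ matrices $B_1$ and $B_2$ contain the influence and the receptivity of each node on each topic.

## 3. A Cascade Model with a Latent Source

We replace the seed by a random process $\mu(t)\in\mathbb R^p$. Let $(\mathcal G_t)$ be a filtration, satisfying the usual conditions, that contains the observed and the unobserved history. The process $\mu$ is adapted and right-continuous with left limits. No node is infected at time zero, no two are infected simultaneously, and $\mathbf 1\{t_i\le t\}$ has $(\mathcal G_t)$-intensity

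$$
\mathbf 1\{t\le t_i\}\Big(\mu_i(t-)+\sum_{j:\,t_j<t}\alpha_{ji}\Big).\tag{3}
$$

We allow negative values of $\mu_i$ as long as (3) is nonnegative. Each cascade has its own realization of $\mu$, and the law of $\mu$ is unknown.

The model is closed under restriction. The nodes of a set $S$ follow (3) with network $A_S$ and source

$$
\mu_i^S(t)=\mu_i(t)+\sum_{k\notin S}\alpha_{ki}\mathbf 1\{t_k\le t\}.\tag{4}
$$

## 4. Estimation

The likelihood involves the unknown law of an entire process. We work instead with events so short that the source has no time to change.

### 4.1 Burst Frequencies

Fix a bandwidth $0<h<\min(1,T)$, a set $S$, and a word $w$ of length $r$ in $S$. Let $E_{S,h}(w)$ be the event that the first $r$ infections within $S$ are $w_1,\dots,w_r$ in this order, with $t_{w_1}\le T-h$ and $t_{w_r}\le t_{w_1}+h$. Define

$$
\hat\rho_S(w)=\frac{(r-1)!}{n\,h^{r-1}}\,\#\{\text{cascades in which }E_{S,h}(w)\text{ occurs}\}.
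$$

As $h\to0$, its mean converges to an integral over the source of the polynomial

$$
\Pi_A(w)=\Pi_A(w;\mu)=\prod_{q=1}^r\Big(\mu_{w_q}+\sum_{s<q}\alpha_{w_sw_q}\Big).\tag{5}
$$

The source therefore enters only through finitely many moments $M_R$. We write $\rho_{A,M}(w)$ for (5) with each monomial $\mu^R$ replaced by $M_R$.

### 4.2 Eliminating the Source

For $\rho=\rho_{A,M}$, the moments cancel in

$$
\rho(ij)-\rho(ji)=\alpha_{ij}\rho(i)-\alpha_{ji}\rho(j).
$$

This is one equation for two rates, and longer words supply more. Put $x_{ji}=\alpha_{ji}/\rho(i)$. We show in Lemma 2 that the words in any set $S$ determine the products $\prod_{j\in S\setminus i}x_{ji}$, $i\in S$, up to one common additive constant.

### 4.3 Algorithm

Given constants $0<\gamma\le L$, let $\mathcal K$ be the following box of parameters $(A',M)$ on six nodes. The rates lie in $[0,L]$. The moments satisfy $0\le M_R\le L^{|R|-1}$ for $1\le|R|\le5$, and $M_{\{i\}}\ge\gamma(1-e^{-6LT})/(6L)$. Let $\mathcal K_h\subset\mathcal K$ be a product grid of mesh $h$, with the same grid for every rate.

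**Algorithm 1** (burst matching).

1. Compute $\hat\rho_S(w)$ for all sets $S$ of six nodes and all words in $S$ of length at most five.
2. For distinct $i,j\in S$ and each grid value $\alpha$, compute
$$\ell_{S,ji}(\alpha)=\min_{(A',M)\in\mathcal K_h:\ \alpha'_{ji}=\alpha}\ \max_w\big|\rho_{A',M}(w)-\hat\rho_S(w)\big|.$$
3. Return a minimizer $\hat\alpha_{ji}$ of $\max_{S\ni i,j}\ell_{S,ji}(\alpha)$.

The running time is $O(p^6(n+h^{-O(1)}))$. The algorithm is meant to establish what is possible, and it is not practical as stated.

## 5. Theoretical Results

Some restriction on the source is necessary, since otherwise the sum in (3) could be absorbed into $\mu$. Our first assumption excludes this.

**Assumption 1.**

(a) The source is bounded, and each node has positive probability of being the first one infected in $[0,T]$.

(b) Almost surely, $\mu$ is continuous at every infection time.

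(c) For each stopping time $\sigma\le T$ there are $\mathcal G_\sigma$-measurable variables $\omega_\sigma(h)$, tending to zero almost surely as $h\to0$, such that for every $i$ and every stopping time $\sigma'\in[\sigma,\sigma+h]$,
$$\mathbb E\Big[\sup_{\sigma'\le t\le\sigma+h}|\mu_i(t)-\mu_i(\sigma')|\ \Big|\ \mathcal G_{\sigma'}\Big]\le\omega_\sigma(h).$$

Parts (b) and (c) hold for every bounded source that is drawn before the cascade starts, however rough and however dependent across nodes. Indeed, given such a source the infection times have no finite atoms, and (c) follows from right-continuity. They also hold for a hidden finite-state chain that never jumps together with an infection and whose bounded transition rates depend on the cascade. Assumption 1 passes to the restricted source (4).

*Identifiability.* Two networks are *confoundable* if they produce the same law of observed cascades under some pair of sources satisfying Assumption 1. A network is *identifiable* if it is confoundable with no other network. No condition is placed on the competing network.

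**Theorem 1.** *Let $p\ge5$ and let $A$ be strongly connected. Then $A$ is identifiable if and only if it is not exceptional. More precisely, $A'\ne A$ is confoundable with $A$ if and only if one of the following holds.*

*(i) $A$ satisfies (1), $\alpha'_{io}=0$ and $\alpha'_{oi}=\alpha_{oi}-a_ib_i$ for all $i\ne o$, and all other rates agree.*

*(ii) $\alpha_{ji}=b_i$ for all $j\neq i$, and the nodes can be partitioned into blocks $Q$, with constants $c_Q\ge0$, so that $\alpha'_{ji}=c_Qb_i$ within $Q$ and $\alpha'_{ji}=0$ between blocks.*

*For $p=4$ there is a strongly connected network that is neither exceptional nor identifiable.*

In case (i), node $o$ is redescribed as an outsider whom nobody infects. In case (ii) all nodes are equally influential, and singleton blocks explain the data with no contagion at all. Our constructions for both cases use a constant source for $A$ and a reacting source for $A'$. If reacting sources are excluded, the list still contains every possible competitor, but we do not claim that each one occurs.

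The next result is local and does not need strong connectivity. Call a node $i$ *anchored* if one of the following holds.

- **(A1)** There is a path $v_4\to v_3\to v_2\to v_1\to v_0=i$ of distinct nodes with $\alpha_{v_rv_q}=0$ whenever $r\ge q+2$.
- **(A2)** Node $i$ lies in a set $S$ of at least five nodes such that $A_S$ is strongly connected and not exceptional.

Condition (A1) holds whenever the directed distance from some node to $i$ is four.

**Theorem 2.** *Let $A$ and $A'$ be confoundable. If $i$ is anchored in $A$, or can be reached in $A$ from an anchored node, then $\alpha'_{ji}=\alpha_{ji}$ and $\alpha'_{ij}=\alpha_{ij}$ for all $j\ne i$.*

A finite-sample bound requires uniform versions of these conditions.

**Assumption 2.** For all $i$ and $t$, $\mu_i(t)\ge\gamma$ and $\mu_i(t)+\sum_j\alpha_{ji}\le L$. Moreover $\omega_\sigma(h)\le\omega(h)$ for a deterministic function with $\omega(h)\to0$ as $h\to0$.

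A node is *$\gamma$-anchored* in either of two cases. In the first, (A1) holds and the four arcs of the path have rates at least $\gamma$. In the second, (A2) holds with $|S|=5$, the arcs of rate at least $\gamma$ strongly connect $S$, and $A_S$ is at entrywise maximum distance at least $\gamma$ from every exceptional network.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $p\ge6$. There are $C,\kappa>0$, depending only on $\gamma$, $L$ and $T$, with the following property. If $0<\eta<1$ and $nh^4\ge\log(p/\eta)$, then with probability at least $1-\eta$, Algorithm 1 satisfies*

$$
|\hat\alpha_{ji}-\alpha_{ji}|\le C\bigg(\omega(h)+h+\sqrt{\frac{\log(p/\eta)}{nh^4}}\bigg)^{\kappa}\tag{6}
$$

*for every $\gamma$-anchored node $i$ and every $j\ne i$.*

Suppose that $A$ is strongly connected, with in-degrees at most $d$, nonzero rates at least $\gamma$, and $p>1+d+d^2+d^3$. Then every node has an ancestor at distance four and is $\gamma$-anchored. A small constant $h$ and $n=O(\log(p/\eta))$ make (6) smaller than $\gamma/2$, so thresholding recovers the directed graph. This holds for every modulus $\omega$, however slowly it tends to zero. The constants $C$ and $\kappa$ come from a Łojasiewicz inequality and are not explicit.

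## 6. Some Variants and Extensions

### 6.1 Hidden Nodes and Other Transmission Functions

By (4), unobserved nodes are part of the source. Theorems 1 and 2 therefore apply to the network induced on the observed nodes, whatever the number of hidden ones.

Suppose next that the hazard along $j\to i$ is a bounded, uniformly continuous function $H_{ji}$ of the time since $t_j$. The terms $(H_{ji}(t-t_j)-H_{ji}(0))\mathbf 1\{t_j\le t\}$ can be moved into the source. Our sufficient conditions then identify the matrix $(H_{ji}(0))$. They say nothing about Rayleigh transmission, for which this matrix is zero.

### 6.2 Known Topic Weights

Theorem 1 applies to the cascades with a given weight vector $m$. In an exceptional network, every $2\times2$ minor that avoids the diagonal and row $o$ vanishes. If $m$ has two positive entries, each off-diagonal minor of (2) is a nonzero polynomial in $(B_1,B_2)$. Hence, for $p\ge5$ and almost every positive $(B_1,B_2)$, the network $A(m)$ is identifiable. For a pure topic with positive influence and receptivity, $A(m)$ is always exceptional. Mixing topics removes the ambiguity.

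### 6.3 Unknown Topic Weights and Speeds

Now let $m$ in (2) be bounded, $\mathcal G_0$-measurable and unobserved. It may depend on the source in any way. Its entries need not sum to one, so each cascade has its own speed. With $I_i$ the event that $i$ is the first node infected in $[0,T]$, put

$$\bar m_i=\mathbb E[m\mathbf 1_{I_i}],\qquad \Sigma_i=\mathbb E[mm^\top\mathbf 1_{I_i}].$$

These moments describe what happens before the network acts, so they can be held fixed while $B_1$ varies.

**Assumption 3.** There is a set $G$ of $15K^2$ nodes such that each $\Sigma_i$, $i\in G$, is positive definite with positive entries. The rows of $B_2$ in $G$ are positive, and no nonzero quadratic form vanishes on $K^2$ of them. No row of $B_2$ is zero.

The condition on $\Sigma_i$ says that the weights span $\mathbb R^K$ and that any two topics sometimes occur together. The condition on $B_2$ holds for almost every positive matrix. Rows outside $G$ may be sparse.

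**Theorem 4.** *Let $K\ge2$, and fix $B_2$ and $(\bar m_i,\Sigma_i)_{i\in G}$ satisfying Assumption 3. For Lebesgue-almost every choice of the rows of $B_1$ in $G$, and every choice of its other rows, the following holds under Assumption 1. If another $K$-topic model, with any bounded weights and any source satisfying Assumption 1, gives the same law of the first three infections, then its matrices equal $B_1$ and $B_2$ up to a common permutation and rescaling of the columns.*

## 7. Conclusion

Under Assumption 1, exact timestamps separate exponential contagion from latent common causes on every strongly connected network with at least five nodes, apart from the family (1). Three questions remain. We do not know the optimal exponent in (6), and Theorem 4 comes without a rate. The exact list of competitors for non-reacting sources is open. Finally, our statistics need finely resolved timestamps, and it would be useful to know what survives at a fixed coarse resolution.

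## Appendix A. Technical Proofs

### A.1 Burst Probabilities

Let $\sigma$ be the minimum of $T$ and the first infection time, and define $\mathcal Ef=\mathbb E\int_0^\sigma f(\mu(t))\,dt$. Write $E_h(w)$ for $E_{S,h}(w)$ with $S$ the set of all nodes.

**Lemma 1.** *Suppose Assumption 1 holds and $|\mu_i|+\sum_j\alpha_{ji}\le L$. For a word $w$ of length $r$,*

$$\big|(r-1)!\,h^{1-r}\,\mathbb P(E_h(w))-\mathcal E\Pi_A(w)\big|\le C\big(h+\mathbb E\,\omega_\sigma(h)\big),$$

*where $C$ depends only on $p$ and $L$. The same holds for a $\mathcal G_0$-measurable network $A$, kept inside the expectation.*

*Proof.* Let $\sigma_q$ be the $q$th infection time, and let $\lambda_q(t)$ be the $q$th factor of (5) at $\mu(t)$. Let $D_q$ be the event that the first $q$ infections are $w_1,\dots,w_q$, with $\sigma_1\le T-h$ and $\sigma_q\le\sigma+h$. Put

$$e_q=\mathbb E\Big[\mathbf 1_{D_q}\frac{(\sigma+h-\sigma_q)^{r-q}}{(r-q)!}\prod_{s>q}\lambda_s(\sigma_q)\Big],$$

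so that $e_r=\mathbb P(E_h(w))$. By Assumption 1(b) we may use left limits at $\sigma_{q+1}$. The definition of the intensity then gives

$$e_{q+1}=\mathbb E\Big[\mathbf 1_{D_q}\int_{\sigma_q}^{\sigma+h}\mathbf 1\{t\le\sigma_{q+1}\}\frac{(\sigma+h-t)^{r-q-1}}{(r-q-1)!}\prod_{s>q}\lambda_s(t)\,dt\Big].$$

Dropping the inner indicator and replacing $\lambda_s(t)$ by $\lambda_s(\sigma_q)$ turns this into $e_q$. Given $\mathcal G_{\sigma_q}$, the indicator fails with probability at most $pLh$. By Assumption 1(c), the two changes together cost at most $Ch^{r-q}(h+\omega_\sigma(h))$ on $D_q$. Since $\mathbb P(D_q\mid\mathcal G_\sigma)\le(Lh)^{q-1}$, we obtain $|e_r-e_1|\le Ch^{r-1}(h+\mathbb E\omega_\sigma(h))$. One more use of the intensity gives

$$e_1=\frac{h^{r-1}}{(r-1)!}\,\mathbb E\int_0^{\sigma\wedge(T-h)}\Pi_A(w;\mu(t))\,dt.$$

Extending the integral to $\sigma$ changes it by at most $L^rh$. ∎

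We may take $\omega_\sigma\le2L$, so the bound tends to zero. The observed law thus determines every $\mathcal E\Pi_A(w)$. In particular, $\mathcal E\mu_i>0$ is the probability that $i$ is infected first.

### A.2 Relations Between Confoundable Networks

Call $A$ and $A'$ *matched* if there are linear functionals $\mathcal E,\mathcal E'$ on multilinear polynomials with $\mathcal E\mu_i>0$ and $\mathcal E\Pi_A(w)=\mathcal E'\Pi_{A'}(w)$ for $1\le|w|\le5$. Confoundable networks are matched by Lemma 1, and principal submatrices of matched networks are matched. We prove the necessity part of Theorem 1, and Theorem 2, for all matched pairs.

Put $b_i=\mathcal E\mu_i$, $x_{ji}=\alpha_{ji}/b_i$ and $y_{ji}=\alpha'_{ji}/b_i$. After rescaling each $\mu_i$ by $b_i$, we have

$$\rho(w):=\mathcal E\Pi_x(w)=\mathcal E'\Pi_y(w),\qquad\rho(i)=1.$$

**Lemma 2.** *For $2\le|S|\le5$, the number*

$$
\tau_S=\prod_{j\in S\setminus i}y_{ji}-\prod_{j\in S\setminus i}x_{ji}\tag{7}
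$$

*does not depend on $i\in S$.*

*Proof.* We work over the rational functions in variables $(z_i)_{i\in S}$. Put $g(w)=\prod_{q<|w|}(z_{w_{q+1}}-z_{w_q})^{-1}$ and $v_{ji}=x_{ji}/(z_i-z_j)$. For nonempty $R\subseteq S$, let $f_R=\sum_wg(w)\rho(w)$, summed over the orderings of $R$.

Expanding (5) writes $\Pi_x(w)$ as a sum over the rooted forests on $R$ in which parents precede their children in $w$. A root $i$ contributes $\mu_i$ and an arc $j\to i$ contributes $x_{ji}$. Fix a forest, and sum $g(w)$ over the orderings compatible with it.

Inserting $i$ between consecutive letters $k,l$ multiplies $g$ by $(z_i-z_k)^{-1}-(z_i-z_l)^{-1}$. At either end of a word, the term of the absent letter is omitted. These factors telescope. Their sum over the positions after $j$ is $(z_i-z_j)^{-1}$, and their sum over all positions is zero. Now delete childless vertices one at a time. The sum for the forest is zero if it has several roots, and is $\prod_{j\to i}(z_i-z_j)^{-1}$ if it is a tree. Since $\mathcal E\mu_i=1$,

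$$f_R=\sum_{\text{rooted trees on }R}\ \prod_{j\to i}v_{ji}.$$

The source has disappeared. Take commuting variables $u_i$ with $u_i^2=0$, and put $F=\sum_Rf_Ru^R$ and $G_i=\sum_{R\ni i}f_Ru^R$. Let $F_i$ be the part of $F$ contributed by trees rooted at $i$. A tree containing $i$ is either rooted at $i$ or splits into two trees when the arc into $i$ is cut. Hence $G_i=F_i(1+\sum_{j\ne i}v_{ji}G_j)$, and

$$F=\sum_iG_i\Big(1+\sum_{j\ne i}v_{ji}G_j\Big)^{-1}.$$

Each $G_i$ is $u_i$ times a polynomial with constant term one. So $G_i^2=0$, and the products $G^R$ form a basis of the algebra. Both $F$ and this basis are determined by $\rho$. The coefficient of $G^S$ in $F$ is $(-1)^{|S|-1}(|S|-1)!$ times

$$\sum_{i\in S}\frac{P_i}{\prod_{j\in S\setminus i}(z_i-z_j)},\qquad P_i=\prod_{j\in S\setminus i}x_{ji}.$$

Multiplying by $z_i-z_l$ and setting $z_l=z_i$ recovers $P_i-P_l$. This difference is therefore the same for $x$ and $y$. ∎

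We refer to (7) as the evaluation of $\tau_S$ *at $i$*. The case $|S|=2$ shows that $\delta=y-x$ is symmetric. Write $k\sim l$, and call $k$ and $l$ *neighbors*, if $\delta_{kl}\ne0$. Let $N(k)$ be the set of neighbors of $k$. The words arc and parent will always refer to $x$.

**Lemma 3.** *Let $k\sim l$ and $d_i=x_{ik}-x_{il}$. For distinct $i,j\notin\{k,l\}$,*

$$
x_{ij}d_j=x_{ji}d_i.\tag{8}
$$

*The same holds with $y$ in place of $x$. In particular, if $d_j>0$, then every parent $i\notin\{k,l\}$ of $j$ has $d_i>0$.*

*Proof.* For a word $w$ of length one or two that avoids $k$ and $l$, (5) gives $\rho(wkl)-\rho(wlk)=x_{kl}\rho(wk)-x_{lk}\rho(wl)$. Subtracting the same identity for $y$ gives $\rho(wk)=\rho(wl)$. Next,

$$
\begin{aligned}
\rho(ijk)-\rho(jik)&=\mathcal E\big[(x_{ij}\mu_i-x_{ji}\mu_j)(\mu_k+x_{ik}+x_{jk})\big]\\
&=x_{ij}\big(\rho(ik)+x_{jk}\big)-x_{ji}\big(\rho(jk)+x_{ik}\big).
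\end{aligned}
$$

Subtracting the version with $l$ in place of $k$ yields (8). ∎

**Lemma 4.** *Suppose $x_{lj}>0$, $l\not\sim j$ and $N(j)\ne\emptyset$. Then $x_{jl}>0$, $N(l)=N(j)$, and $x_{ij}=x_{il}$ for all $i\notin N(j)\cup\{j,l\}$.*

*Proof.* For every third node $k$, we have $\tau_{jkl}=x_{lj}\delta_{kj}=x_{jl}\delta_{kl}$. This proves the first two claims. For $k\in N(j)$ and $i$ as stated, $\tau_{ijkl}=x_{ij}\tau_{jkl}=x_{il}\tau_{jkl}$, and $\tau_{jkl}\ne0$. ∎

Consequently, if a node has a neighbor, then so does each of its ancestors.

### A.3 Proof of Theorem 1: Necessity

Let $x\ne y$, with $x$ strongly connected and $p\ge5$. Every node then has a neighbor.

We first note that a constant $x$ gives case (ii). Indeed, (7) for pairs and triples then says that $y$ is symmetric and $y_{lj}(y_{ij}-y_{il})=0$. So $y$ is a disjoint union of cliques, each with a constant rate.

*Step 1: if $j\sim l$, every other node is a neighbor of $j$ or of $l$.* Suppose that the set $Z$ of nodes violating this is nonempty. By Lemma 4, no arc joins $Z$ and $\{j,l\}$ in either direction. The corresponding entries of $y$ vanish too. We claim that

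$$
k\in Z,\quad i\notin Z,\quad x_{ki}>0\quad\Longrightarrow\quad y_{ki}=x_{ji}=x_{li}=0.\tag{9}
$$

Here $i\ne j,l$, and by symmetry we may assume $i\sim j$. Then $N(i)\ne N(k)$, so $k\sim i$ by Lemma 4. Evaluation at $j$ or $l$ gives $\tau_{kij}=\tau_{kil}=\tau_{kijl}=0$. Evaluation at $i$ therefore gives

$$x_{ki}x_{ji}=y_{ki}y_{ji},\qquad x_{ki}x_{li}=y_{ki}y_{li},\qquad x_{ki}x_{ji}x_{li}=y_{ki}y_{ji}y_{li}.$$

If $y_{ki}=0$, then (9) follows. Otherwise, the first equation and $i\sim j$ imply $x_{ji},y_{ji}>0$. The third gives $x_{li}=y_{li}$, and the second shows that both vanish. In Lemma 3 for $i\sim k$ we then have $d_j>0$ and $d_l=0$, so $x_{lj}=0$. Likewise $y_{lj}=0$. This contradicts $l\sim j$ and proves (9).

By strong connectivity, some arc $k\to i$ leaves $Z$. Assume again that $i\sim j$, and put $d_q=x_{qi}-x_{qj}$ for $q\ne i,j$, so that $d_k>0$. If $q\ne k$ is a parent of $i$, then $q\ne j$ and $\tau_{kiq}=-x_{ki}x_{qi}<0$ by (9). Evaluation at $k$ and at $q$ gives $x_{qk},x_{kq}>0$, and Lemma 3 gives $d_q>0$. The parents of $i$ are thus exactly the nodes with $d_q>0$.

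By Lemma 3, any parent of such a node $q$ is $i$, $j$, or a parent of $i$. It cannot be $j$. This is already known for $q\in Z$, and otherwise it follows from (9) for the arc $k\to q$. So $i$ and its parents form a set that omits $j$ and has no incoming arc, a contradiction.

Step 1 shows that being equal or non-neighbors is an equivalence relation. We call its classes *parts*.

*Step 2: if every node has at least three neighbors, then $x$ is constant.* Fix an arc $l\to j$. By Step 1 and $p\ge5$, the set $J=(N(j)\cup N(l))\setminus\{j,l\}$ has at least three elements. Let $x_j,x_l,y_j,y_l$ be the corresponding columns with entries $j$ and $l$ removed. For every set $R$ of at most three other nodes, (7) reads

$$x_{lj}\,x_j^R+y_{jl}\,y_l^R=y_{lj}\,y_j^R+x_{jl}\,x_l^R.$$

Let the random vector $X$ take the values $x_j,y_l$ with probabilities proportional to the weights $x_{lj},y_{jl}$. Let $Y$ take the values $y_j,x_l$ with weights $y_{lj},x_{jl}$. The two total weights are equal and positive, and $X$ and $Y$ have the same multilinear moments up to order three. We show that they have the same law.

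Let $I_X$ and $I_Y$ be their sets of nonconstant coordinates. Two distinct coordinates of $X$ are correlated exactly when both lie in $I_X$, and similarly for $Y$. So either $I_X=I_Y$, or both sets have at most one element. There are three cases.

- If two weights vanish, then $X$ and $Y$ are constant and equal.
- If exactly one weight vanishes, the three remaining columns agree outside one coordinate. They include both $x_j,y_j$ or both $x_l,y_l$. Then $j$ or $l$ has at most two neighbors, which is excluded.
- If no weight vanishes, all four columns agree outside $I_X\cup I_Y$. So $I_X=I_Y\supseteq J$. Write $X=\mathbb EX+\xi u$ and $Y=\mathbb EX+\xi'u'$, where $\xi,\xi'$ are two-valued with mean zero and variance one. The vectors $u,u'$ have a common support of size at least three, and $u_iu_k=u_i'u_k'$ for $i\ne k$. Hence $u'=\pm u$, and we may take $u'=u$. Third moments give $\mathbb E\xi^3=\mathbb E\xi'^3$, which determines a standardized two-valued law.

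Thus $x_j$ is an atom of $Y$. Since $x_j\ne y_j$ and $x_l\ne y_l$, we conclude that $x_j=x_l$ and $x_{jl}=x_{lj}$. This holds for every arc, so a parent of a parent of $j$ is $j$ or a parent of $j$. By strong connectivity all arcs are present. Then $x$ is symmetric with constant rows, so it is constant.

*Step 3: some node has at most two neighbors.* Its part $W$ has at least three nodes, and the complement $O$ has one or two. By Lemma 4, $W$ splits into cliques with no arcs between them, and $x_{jk}$ depends only on $j$ within a clique.

Suppose first that there are several cliques. Take $j,k$ in different cliques and $o\in O$. Every set containing $j$ and $k$ has $\tau=0$, so $x_{jo}x_{ko}=y_{jo}y_{ko}$. If this product were positive, adding a third node $q\in W$ would give $x_{qo}=y_{qo}$, although $q\sim o$. Both products therefore vanish. Since $j,k\sim o$, one of $j,k$ has a positive rate into $o$ only in $x$, and the other only in $y$. Hence there are exactly two cliques $W_1,W_2$, and the parents of $o$ in $W$ form one of them.

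Each clique needs an outgoing arc. So $O=\{o,o'\}$, where $W_1$ consists of parents of $o$ and $W_2$ of parents of $o'$. Take $j\in W_1$ and $k\in W_2$. Then

$$
\tau_{joo'}=-x_{jo}x_{o'o}=y_{jo'}y_{oo'},\tag{10}
$$

and comparing signs gives $x_{o'o}=0$. In Lemma 3 for $o\sim k$ we have $d_j>0$ and $x_{jo'}=0$, so $x_{o'j}=0$. No arc enters $W_1\cup\{o\}$, a contradiction.

Therefore $W$ is one clique, with $x_{jk}=a_j>0$. Fix $o\in O$. Evaluating $\tau_{ojk}$ at $j$ and $k$ shows that $\delta_{oj}=\lambda a_j$ for a constant $\lambda\ne0$. Put $s_j=x_{jo}/a_j$. For $R\subseteq W$ of size two or three, evaluating $\tau_{R\cup\{o\}}$ at $o$ and at a node of $R$ gives

$$\prod_{j\in R}(s_j+\lambda)-\prod_{j\in R}s_j=\lambda.$$

Pairs give $s_j+s_k=1-\lambda$, so $s_j=(1-\lambda)/2$. Triples then give $(3\lambda+\lambda^3)/4=\lambda$, so $\lambda=\pm1$. If $\lambda=-1$, then $x_{jo}=a_j$ and $y_{jo}=0$ on $W$. If $\lambda=1$, these values are exchanged. Some arc leaves $W$, so we may choose $o$ with $\lambda=-1$.

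If $O=\{o\}$, then $y_{oj}=x_{oj}-a_j\ge0$, and we are in case (i).

Otherwise let $o'$ be the other node of $O$, with constant $\lambda'$. If $\lambda'=1$, then (10) holds again and gives $x_{o'o}=y_{oo'}=0$. The symmetry of $\delta$ forces $x_{oo'}=0$, so $o'$ has no parent, which is impossible. Hence $\lambda'=-1$.

In Lemma 3 for $o\sim k$, with $k\in W$, we have $d_j=0$ and $x_{jo'}>0$ for $j\in W\setminus k$. It follows that $d_{o'}=0$, that is, $x_{o'k}=x_{o'o}$. Similarly $x_{ok}=x_{oo'}$. Evaluating $\tau_{joo'}$ at $o$ and $o'$ gives $x_{o'o}=x_{oo'}=:c$ and $\tau_{joo'}=-a_jc$. Evaluating it at $j$ gives $(c-a_j)^2-c^2$. Thus $a_j=c$, and $x$ is constant. ∎

### A.4 Proof of Theorem 1: Sufficiency and Sharpness

**Lemma 5.** *Let $x,y$ be networks. Suppose there are linear functionals with $\mathcal E_\theta1=\mathcal E'_\theta1=1$ such that, for every word $w$,*

$$\mathcal E_\theta\Pi_x(w)=\mathcal E'_\theta\Pi_y(w)=(1+o(1))\,\theta^{|w|}\qquad(\theta\to\infty).$$

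*Then $A=(x_{ji}b_i)$ and $A'=(y_{ji}b_i)$ are confoundable for every positive vector $b$.*

*Proof.* If $w$ is an ordering of $R$, then $\Pi_x(w)$ equals $\mu^R$ plus terms of lower degree. By induction, $\theta^{-|R|}\mathcal E_\theta\mu^R\to1$. Signed measures on $\{1/2,3/2\}^p$ correspond linearly and bijectively to their multilinear moments, and the uniform law has all moments equal to one. So for large $\theta$, the functional $\mathcal E_\theta$ is the expectation under a probability law on $\{\theta/2,3\theta/2\}^p$. The same holds for $\mathcal E'_\theta$. Multiplying coordinate $i$ by $b_i$, we obtain finitely supported laws $\pi,\pi'$ on positive vectors with

$$r(w):=\textstyle\int\Pi_A(w)\,d\pi=\int\Pi_{A'}(w)\,d\pi',\qquad r(\emptyset)=1.$$

It remains to build, from $(A,\pi)$, a cascade whose observed law depends only on $r$. Put

$$\lambda_i(w,\mu)=\mu_i+\sum_{j\in w}\alpha_{ji},\qquad\Lambda_w(\mu)=\sum_{i\notin w}\lambda_i(w,\mu),\qquad\pi_w(\mu)=\frac{\pi(\mu)\Pi_A(w;\mu)}{r(w)}.$$

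Run a Markov chain on pairs $(w,\mu)$, starting from the empty word and $\mu\sim\pi$. It moves to $(wi,\mu)$, infecting $i$, at rate $\lambda_i(w,\mu)$. It moves to $(w,\mu')$ at rate $\pi_w(\mu')\Lambda_w(\mu')$. This finite chain satisfies (3) and Assumption 1.

Suppose that the chain enters $w$ with $\mu\sim\pi_w$, conditionally on the observed past. Let $q_t(\mu)$ be the probability of being at $(w,\mu)$ a time $t$ later. With $\bar\Lambda=\int\Lambda_w\,d\pi_w=\sum_{i\notin w}r(wi)/r(w)$, the forward equation is

$$\dot q_t(\mu)=-(\Lambda_w(\mu)+\bar\Lambda)\,q_t(\mu)+\pi_w(\mu)\Lambda_w(\mu)\sum_{\mu'}q_t(\mu').$$

Its solution is $q_t=e^{-\bar\Lambda t}\pi_w$. The waiting time, the next node $i$ and the value of the source therefore have joint density

$$e^{-\bar\Lambda t}\,\pi_w(\mu)\lambda_i(w,\mu)=e^{-\bar\Lambda t}\,\frac{r(wi)}{r(w)}\,\pi_{wi}(\mu).$$

By induction, the observed word is a Markov chain with rates $r(wi)/r(w)$. The same chain arises from $(A',\pi')$. ∎

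In cases (i) and (ii), put $x_{ji}=\alpha_{ji}/b_i$ and $y_{ji}=\alpha'_{ji}/b_i$, and let $\mathcal E_\theta$ be evaluation at $\theta\mathbf 1$. For $A$ we may then simply take $\pi$ to be the point mass at $\theta b$.

*Case (i).* For polynomials $f,g$ not involving $\mu_o$, define

$$\mathcal E'_\theta[f+\mu_og]=f(\theta\mathbf 1)+\theta\,g(\theta\mathbf 1+a).$$

The two functionals agree on words without $o$. If $o$ follows $w_1\cdots w_q$, the first $q+1$ factors have product $\prod_{s=0}^q(\theta+a_{w_1}+\dots+a_{w_s})$ on both sides. The later factors agree because $a_i+y_{oi}=x_{oi}$. Lemma 5 applies.

*Case (ii).* Here $\mathcal E_\theta\Pi_x(w)=\prod_{s=0}^{|w|-1}(\theta+s)$. Substitute one variable $\zeta_Q$ for all $\mu_i$ with $i\in Q$. Then $\Pi_y(w)=\prod_Q\prod_{s=0}^{n_Q-1}(\zeta_Q+sc_Q)$, where $n_Q$ counts the letters of $w$ in $Q$. These polynomials are linearly independent for distinct vectors $(n_Q)$. So some functional assigns them the required values, and Lemma 5 applies.

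*Four nodes.* Let $x_{ij}=s_i+s_j$. Define a functional by substituting $\mu_i=\zeta+\xi s_i$ and mapping $\zeta^kf(\xi)$ to $R_kf(-k)$, where $R_0=1$. The $q$th factor of (5) becomes $\zeta+(\xi+q-1)s_{w_q}+\sum_{t<q}s_{w_t}$. Expanding, words of lengths one to four receive the values

$$R_1,\qquad R_2,\qquad R_3-s_{w_1}^2R_1,\qquad R_4-(3s_{w_1}^2+s_{w_2}^2)R_2-2s_{w_1}^2\Big(\sum_is_i\Big)R_1.$$

Take $s=(7,7,2,2)$ with $R_k=\theta^k$. The vector $s'=(9,9,6,-6)$ also has sum $18$, and $s_i'^2=s_i^2+32$. It gives the same values with

$$(R_1',\dots,R_4')=(\theta,\ \theta^2,\ \theta^3+32\theta,\ \theta^4+128\theta^2+1152\theta).$$

By Lemma 5, $x$ is confoundable with $y_{ij}=s_i'+s_j'$. The network $y$ is strongly connected, and it is not exceptional because $y_{34}=0$. ∎

### A.5 Proof of Theorem 2

We must show that $i$ has no neighbor. Having a neighbor passes to ancestors, so we may assume that $i$ is anchored. Suppose $N(i)\ne\emptyset$.

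Under (A1), let $q\in\{0,1\}$ and $d_k=x_{kv_{q+1}}-x_{kv_q}$. Then $d$ is positive at $v_{q+2}$ and zero at its parent $v_{q+3}$. By Lemma 3, $v_q\not\sim v_{q+1}$. Now apply Lemma 4 to the arc $v_1\to v_0$. Since $x_{v_2v_1}\ne x_{v_2v_0}$, we get $v_2\in N(v_0)=N(v_1)$, a contradiction.

Under (A2), every node of $S$ has a neighbor. By Section A.3, applied to $A_S$, no two nodes of $S$ are neighbors. Lemma 4 and strong connectivity then show that $S$ is a clique on which $x_{jk}=a_j$. So $A_S$ satisfies (1) with $o$ a maximizer of $a_j$, again a contradiction. ∎

### A.6 Proof of Theorem 3

Let $\epsilon$ be the expression in parentheses in (6). For a set $S$ of six nodes, the source (4) lies in $[\gamma,L]$ and satisfies Assumption 1(c) with $\omega(h)+L^2h$. Let $M^S$ be its moments under the functional of Section A.1. The first infection in $S$ has hazard at most $6L$, so $M^S_{\{i\}}\ge\gamma\int_0^Te^{-6Lt}dt$. Also $M^S_R\le L^{|R|-1}M^S_{\{i\}}\le L^{|R|-1}$ for $i\in R$. Hence $(A_S,M^S)\in\mathcal K$.

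We have $\mathbb P(E_{S,h}(w))\le(Lh)^{|w|-1}$. Apply Lemma 1 on six nodes, Bernstein's inequality, and a union bound over the $O(p^6)$ events. With probability at least $1-\eta$,

$$\max_{S,w}|\hat\rho_S(w)-\rho_{A_S,M^S}(w)|\le C\epsilon.$$

The map $(A',M)\mapsto\rho_{A',M}$ is Lipschitz on $\mathcal K$. So the grid value nearest to $\alpha_{ji}$ has loss at most $C\epsilon$ for every $S\ni i,j$, and the same is then true of $\hat\alpha_{ji}$. Choose $S$ to contain $j$ and the five nodes that anchor $i$. We obtain $(A',M')\in\mathcal K$ with $\alpha'_{ji}=\hat\alpha_{ji}$ and

$$f:=\max_w|\rho_{A',M'}(w)-\rho_{A_S,M^S}(w)|\le C\epsilon.$$

Regard $f$ and $g=|\alpha'_{ji}-\alpha_{ji}|$ as functions on the pairs of points of $\mathcal K$ whose first network has $i$ $\gamma$-anchored. This set is compact and semialgebraic, and both functions are continuous and semialgebraic. If $f=0$, the networks are matched, so $g=0$ by Section A.5. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states that under these conditions $g^N\le Cf$ for some $N$ and $C$. Up to relabeling, the set depends only on $\gamma$, $L$ and $T$. Take $\kappa=1/N$. ∎

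### A.7 Proof of Theorem 4

In this proof, $a_k$ and $b_k$ are the columns of $B_1$ and $B_2$. Products of vectors are entrywise, and $f\wedge g=f\otimes g-g\otimes f$. We regard $\bar m^k$ and $\Sigma^{kl}$ as vectors indexed by the nodes. Put

$$V=\operatorname{span}(b_k),\quad W_k=a_k\bar m^k,\quad c^{kl}=b_ka_l,\quad u^{kl}=a_k\Sigma^{kl},\quad v^{kl}=a_ka_l\Sigma^{kl}.$$

Primes refer to the competing model.

By Lemma 1, the first three infections determine the unnormalized values $\rho(w)=\mathcal E\Pi_{A(m)}(w)$ for $|w|\le3$. The definition of the intensity gives $\mathcal E[\mu_im]=\bar m_i$ and $\mathcal E[\mu_imm^\top]=\Sigma_i$. In the following combinations, the terms of degree at least two in $\mu$ cancel:

$$
\rho(ij)-\rho(ji)=\Big(\sum_kW_k\wedge b_k\Big)_{ij},\tag{11}
$$

$$
\rho(ijq)-\rho(iqj)-\rho(jqi)+\rho(qji)=P_{ijq}-P_{iqj}-P_{jqi}+P_{qji}.\tag{12}
$$

Here $P_{ijq}=\mathcal E[\mu_i\alpha_{ij}(\alpha_{iq}+\alpha_{jq})]$, that is, $P=\sum_{k,l}(v^{kl}\otimes b_k+u^{kl}\otimes c^{kl})\otimes b_l$.

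*Step 1: genericity.* Split $G$ into blocks $G_1,G_2,G_3$ of size $5K^2$. For almost every $B_1$, the following hold on each block.

- **(G1)** Each of the families $\{b_k,W_k\}_k$ and $\{b_k\}_k\cup\{c^{kl}\}_{k,l}$ is linearly independent.
- **(G2)** Each of the families $\{u^{kl}\}_k$ for fixed $l$, $\{u^{kl},u^{lk}\}$ for $k\ne l$, and $\{\sum_ku^{kl}\}_l$ is independent modulo $V$.
- **(G3)** The family $\{v^{kl}\}_{k\le l}$ is independent modulo the span of all the $b,W,c,u$.
- **(G4)** The vectors $b_kb_l$ and $b_kb_la_s$, with $k\le\min(2,l)$, are independent.

Each statement concerns linear relations among at most $4K^2$ vectors, whose $i$th entries are polynomials in row $i$ of $B_1$. Reveal these rows one at a time, and track the space of relations satisfied so far. If some relation in this space is a nonzero polynomial in the next row, the dimension drops for almost every value of that row. There are at most $4K^2$ drops. So any relation that holds on the block holds identically in the row at $K^2$ or more nodes. Comparing coefficients at these nodes proves (G1)–(G4), because $\bar m_i$ and $\Sigma_i$ have positive entries, $\Sigma_i$ is invertible, and no nonzero linear or quadratic form vanishes on $K^2$ rows of $B_2$ in $G$.

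*Step 2: $V'=V$.* The matrix in (11) has rank $2K$. Hence $\dim V'=K$ and $V'\subseteq V+\operatorname{span}(W_k)$. By (G1), restriction to a block is injective on this last space.

Suppose $V'\ne V$. For $r=2,3$, choose a functional $\phi_r$ supported on $G_r$ that annihilates $V'$ and has $\beta_r=(\phi_r(b_k))_k\ne0$. Let $\phi$ be any functional supported on $G_1$ that annihilates all the $b,W,c,u$. Apply $\phi_2\otimes\phi_3\otimes\phi$ to (12). The competing model gives zero, since all three functionals annihilate $V'$. The true model gives $\phi(\sum_{k,l}\beta_{3k}\beta_{2l}v^{kl})$. By (G3), $\beta_2\beta_3^\top+\beta_3\beta_2^\top=0$, which is impossible.

*Step 3: the influence vectors.* We work on the nodes outside $G_1$. Let $\phi$ now be any functional supported on $G_1$ that annihilates $V$. Apply it to the index $i$ in (12). Since $v^{kl}=v^{lk}$, we get

$$
\sum_{k,l}\phi(u^{kl})\,c^{kl}\wedge b_l=\sum_{k,l}\phi(u'^{kl})\,c'^{kl}\wedge b'_l.\tag{13}
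$$

Reduce the first tensor factor modulo $V$. By (G2), the vector $(\phi(u^{kl}))_k$ is arbitrary for each fixed $l$. So every $c^{kl}$ lies in $V+\operatorname{span}(c')$. By (G1) and a dimension count, this space equals $V_2:=V+\operatorname{span}(c)$. In particular, $a'_sb_k\in V_2$ for all $s$ and $k$.

Write $a'_sb_1=\ell_1$ and $a'_sb_2=\ell_2$, where $\ell_1,\ell_2$ are polynomials that are affine in the $a$'s and linear in the $b$'s. By (G4), $b_2\ell_1=b_1\ell_2$ is a polynomial identity. Thus $\ell_1=b_1f$ with $f$ affine in the $a$'s, and $a'_s=f$ on $G_2$. Each $(a'_s-f)b_k$ lies in $V_2$ and vanishes on $G_2$, so it is zero by (G1). No row of $B_2$ vanishes, and therefore

$$a'_s=e_s\mathbf 1+\sum_lg_{ls}a_l,\qquad b'_s=\sum_lh_{ls}b_l$$

for some coefficients $e_s,g_{ls},h_{ls}$.

*Step 4: the topics.* Compare the coefficients of $c^{kl}\otimes b_{l'}$ in the reduced form of (13). For each $k$, the diagonal matrix with entries $(\phi(u^{kl}))_l$ lies in the span of the $K$ matrices $g_{\cdot s}h_{\cdot s}^\top$. Summing over $k$ and using (G2), this span contains every diagonal matrix. The $K$ matrices are therefore diagonal, linearly independent and of rank one. After permuting and rescaling topics, and absorbing the scales into $m'$, we have $b'_l=b_l$ and $a'_l=a_l+e_l\mathbf 1$.

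The reduced identity now gives $\phi(u'^{kl})=\phi(u^{kl})$. Then (13) becomes $\sum_{k,l}\phi(u^{kl})\,e_l\,b_k\wedge b_l=0$. So $e_lu^{kl}-e_ku^{lk}\in V$ on $G_1$ for all $k\ne l$. Since $K\ge2$, (G2) gives $e=0$.

This identifies $B_2$, and it identifies $B_1$ outside $G_1$. Exchanging $G_1$ and $G_2$ identifies the remaining rows. The permutation is fixed by $B_2$, and the two scalings agree because they agree on $G_3$. ∎
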